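# An Exact Circle Criterion for Harmonic Control under Variable Frequency

Claude

*Autonomous unpublished manuscript*

**Abstract.** A harmonic controller scheduled on a variable fundamental frequency is invariant in phase, whereas the plant is often invariant in time. This paper determines when such a linear loop is robustly stable. Plant and controller are stable and finite-dimensional. They are known through two separated discs, or matrix balls, that contain the origin and their positive-frequency responses. The frequency profile enters through a single number, its distortion. Every admissible loop is exponentially stable when the distortion is below a margin given by one small LMI. For every periodic profile whose distortion exceeds this margin, some admissible loop is unstable. For scalar loops, the margin is the hyperbolic distance between the plant disc and the inverted controller disc. The distortion is obtained in closed form for a speed ripple that is sinusoidal in the phase. For arbitrary variation within a frequency interval of ratio $\kappa$, the required margin is at most $0.39\ln\kappa$ and grows as $2\ln\ln\kappa$. Two-vertex harmonic LMIs require at least $\frac12\ln\kappa$.

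## 1 Introduction

Resonant controllers reject periodic disturbances by placing oscillators at multiples of a fundamental frequency. When this frequency is constant, the loop is time-invariant and its stability can be read from Nyquist plots. If the plots are only known to lie in discs, small-gain and quadratic separation arguments give the exact robustness condition [3, 4].

In variable-speed drives and aircraft networks, the oscillators must follow a time-varying frequency $\omega(t)$. The controller is then invariant in the phase $\theta=\int\omega$, so the two Nyquist plots refer to different clocks. Early harmonic models assume that $\omega$ varies slowly [2], and work on repetitive control under varying frequency is surveyed in [6]. Grosso et al. [1] recently removed the slow-variation assumption. They certify stability for arbitrary variation in $[\omega_{\min},\omega_{\max}]$ by harmonic Lyapunov inequalities at the two endpoints. Their condition is sufficient. It leaves open how much stability margin a variable frequency actually consumes, and which feature of $\omega$ is responsible.

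We answer both questions for time-invariant plants and phase-invariant controllers described by discs or matrix balls. A profile is summarized by its *distortion* $\delta(\theta)$, and the two balls by a *margin* $\varrho$. Theorem 1 shows that $\delta(\theta)<\varrho$ implies stability for any profile. It also shows that, for any periodic profile, $\delta(\theta)>\varrho$ implies instability of some admissible loop. Exactness is thus meant over the class of admissible loops, as in the small-gain theorem. Theorem 2 identifies $\varrho$ with a hyperbolic distance in the Nyquist plane. Theorem 3 evaluates $\delta$ for the sinusoidal speed ripple that arises in the motor application of [1]. Theorem 4 bounds its worst value over an interval.

Several ingredients come from earlier work. Changes of variable act symplectically on $H^{1/2}$, as developed by Nag and Sullivan [11]. The invariant area form is the supply rate of counterclockwise systems [9]. Our homotopy argument is that of IQC theory [5], and the scaling in our LMI resembles the one in the real stability radius formula [10]. Hyperbolic geometry also enters Nyquist analysis through scaled relative graphs [7, 8]. To our knowledge, these works contain no criterion for loops with two clocks.

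Section 2 recalls the fixed-frequency condition. Section 3 introduces the distortion, and Section 4 proves the criterion. Section 5 evaluates the distortion and compares the result with [1]. Section 6 treats banks of undamped resonators.

**Notations:** $\|\cdot\|$ is the $L^2$ norm or an operator norm, and $\hat f(\nu)=\int f(t)e^{-j\nu t}dt$. For a complex matrix, $Z=Z_R+jZ_I$ with $Z_R,Z_I$ real. A *profile* is a continuous function $\omega:\mathbb R\to[\omega_{\min},\omega_{\max}]$ with $\omega_{\min}>0$, and $\theta$ is a primitive of $\omega$. We set $\kappa=\omega_{\max}/\omega_{\min}$ and $\mathbb T=\mathbb R/2\pi\mathbb Z$. The letter $c$ denotes constants that may change from line to line.

## 2 Fixed-Frequency Separation

Consider the loop

$$
\begin{aligned}
\dot x&=Ax+Bv, & y&=Cx+Dv,\\
\dot z&=\omega(t)(A_cz+B_cy), & v&=C_cz+D_cy,
\end{aligned}\tag{1}
$$

with real matrices, $y\in\mathbb R^p$, $v\in\mathbb R^m$, and $A,A_c$ Hurwitz. Let

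$$G(s)=D+C(sI-A)^{-1}B,\qquad K(s)=D_c+C_c(sI-A_c)^{-1}B_c .$$

Here $G$ acts in time and $K$ acts in phase. The controller has the frequency-scaled structure used in [1]. Undamped oscillators are brought to this form in Section 6.

**Definition 1.** Let $\Pi,\Sigma$ be Hermitian matrices, partitioned according to $w=(y,v)$, with $\Pi_{11}\prec0\prec\Pi_{22}$ and $\Sigma_{22}\prec0\prec\Sigma_{11}$. Set

$$
\mathcal B_G=\Big\{Z:\begin{bmatrix}Z\\I\end{bmatrix}^*\Pi\begin{bmatrix}Z\\I\end{bmatrix}\succeq0\Big\},\qquad
\mathcal B_K=\Big\{Z:\begin{bmatrix}I\\Z\end{bmatrix}^*\Sigma\begin{bmatrix}I\\Z\end{bmatrix}\succeq0\Big\}.
$$

A loop (1), of any order, is *admissible* if $G(j\nu)\in\mathcal B_G$ and $K(j\nu)\in\mathcal B_K$ for all $\nu\ge0$.

Completing the square gives $w^*\Pi w=|R_2v|^2-|R_1(y-Z_0v)|^2$ with $R_1,R_2$ invertible. Hence $\mathcal B_G=\{Z_0+R_1^{-1}VR_2:\|V\|\le1\}$. This set is compact and convex, and $0$ is an interior point. Taking $V$ of rank at most one shows that

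$$w^*\Pi w>0\ \Longrightarrow\ v\ne0\ \text{ and }\ y=Zv\ \text{ for some } Z\in\operatorname{int}\mathcal B_G. \tag{2}$$

The same statements hold for $\Sigma$ and $\mathcal B_K$, with $y$ and $v$ exchanged. Only positive frequencies are constrained, so the centers of the balls need not be real.

We assume throughout that the balls are *separated*:

$$\Pi+\tau\Sigma\prec0\quad\text{for some }\tau>0. \tag{3}$$

This is the fixed-frequency condition [4]. It implies that $I-Z_1Z_2$ is invertible for all $Z_1\in\mathcal B_G$ and $Z_2\in\mathcal B_K$. Indeed, if $y=Z_1Z_2y$, both forms are nonnegative at $(y,Z_2y)$. In particular, (1) is well posed. With $\xi=(x,z)$, it reads $\dot\xi=\mathcal A(\omega(t))\xi$, where $\mathcal A$ is affine in $\omega$.

We will use the following form of the S-lemma.

**Property 1 ([15]).** If two real quadratic forms on $\mathbb R^n$ are never simultaneously positive, then some convex combination of them is negative semidefinite.

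For $p=m=1$, the balls are discs, and (3) holds exactly when $\mathcal B_G$ is disjoint from $\mathcal B_K^{-1}=\{1/Z:0\ne Z\in\mathcal B_K\}$. To obtain (3) from disjointness, apply Property 1 to $\Pi+\varepsilon I$ and $\Sigma+\varepsilon I$ with $\varepsilon$ small.

## 3 The Distortion of a Phase Function

For a signal $f$, set

$$[f]^2=\frac1{2\pi}\int|\nu|\,|\hat f(\nu)|^2d\nu=\frac1{2\pi}\iint\frac{|f(t)-f(t')|^2}{(t-t')^2}\,dt\,dt'. \tag{4}$$

This is also the least Dirichlet energy of an extension of $f$ to the upper half-plane. Let $\mathcal H$ be the real Hilbert space obtained by completing $C_c^\infty(\mathbb R)$ in this norm. Let $\mathcal J$ be the Fourier multiplier $j\operatorname{sgn}\nu$. Then $\mathcal J^*=\mathcal J^{-1}=-\mathcal J$, and

$$\langle\mathcal Jf,g\rangle=\int g\,df. \tag{5}$$

Let $Uf=f\circ\theta^{-1}$ be the phase-domain representation of $f$. By the double integral in (4), $U$ and $U^{-1}$ have norm at most $\kappa$ on $\mathcal H$.

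**Definition 2.** With $P=U^*U$ on $\mathcal H$, the *distortion* of the phase function is $\delta(\theta)=\ln\|P\|$.

The distortion vanishes at constant frequency. It is unchanged by increasing affine changes of time or phase.

**Property 2.** We have

$$U^*\mathcal JU=\mathcal J,\qquad \mathcal JP=P^{-1}\mathcal J,\qquad \mathcal JU=UP^{-1}\mathcal J. \tag{6}$$

The spectrum of $P$ lies in $[e^{-\delta},e^{\delta}]$, and

$$e^{\delta(\theta)/2}=\sup_{f,g\in C_c^\infty\setminus\{0\}}\frac{\int f(\theta(t))\,g'(t)\,dt}{[f]\,[g]}. \tag{7}$$

*Proof.* The integral in (5) is invariant under a change of variable, which is the first identity [11]. It implies $U^{-1}=-\mathcal JU^*\mathcal J$ and $U\mathcal JU^*=\mathcal J$. Therefore $P\mathcal JP=\mathcal J$, which gives the second identity and the spectral bound. The third follows from $(U^*)^{-1}=UP^{-1}$. Finally, (5) shows that the supremum in (7) is $\|U^{-1}\|$, which equals $\|U\|$. $\square$

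For periodic profiles, the distortion has a harmonic-domain expression. Suppose that $\omega$ has period $T_0$, and let $\Theta=\theta(T_0)-\theta(0)$. For $N\ge1$, the function

$$\vartheta_N(t)=\frac{2\pi}{N\Theta}\,\theta\Big(\frac{NT_0}{2\pi}t\Big)$$

induces a diffeomorphism of $\mathbb T$. On $2\pi$-periodic functions modulo constants, with phasors $F_k$, use the norm $[f]_{\mathbb T}^2=2\pi\sum|k||F_k|^2$. It is given by the double integral in (4) taken over $[0,2\pi]\times\mathbb R$. Property 2 holds on this space with the same proof. Denote the corresponding objects by $U_N,P_N,\delta_N$.

**Property 3.** For a periodic profile, $\delta(\theta)=\sup_N\delta_N$, and each $P_N-I$ is compact. Moreover, $\sinh(\delta_N/2)$ is the $\ell^2$ operator norm of the matrix

$$\Big(\sqrt{\tfrac kn}\ \frac1{2\pi}\int_0^{2\pi}e^{-j(kt+n\vartheta_N(t))}dt\Big)_{k,n\ge1}. \tag{8}$$

*Proof.* Take $f,g$ as in (7), and periodize them with periods $N\Theta$ and $NT_0$. For large $N$, the integral over one period equals the original integral. The squared periodic norms are Riemann sums converging to $[f]^2$ and $[g]^2$. Hence $\delta\le\sup_N\delta_N$.

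Conversely, take real trigonometric polynomials $f,g$. Multiply both by $\chi(\cdot/L)$, where $\chi\in C_c^\infty$ and $\|\chi\|^2=2\pi$. As $L\to\infty$, the integral in (7) for $\vartheta_N$ and the two squared norms equal $L$ times their periodic counterparts, up to $o(L)$. Hence $\delta_N\le\delta$.

The part of $U_N^{-1}$ that exchanges positive and negative harmonics is

$$\tfrac12(U_N^{-1}+\mathcal JU_N^{-1}\mathcal J)=\tfrac12(P_N^{-1}-I)U_N^*.$$

Its norm is $\sinh(\delta_N/2)$. In the orthonormal Fourier basis, its two blocks are (8) and the conjugate of (8).

If $\vartheta_N$ is smooth, repeated integration by parts shows that the entries of (8) decay faster than any power of $k+n$. Thus $P_N-I$ is compact. In general, write $\vartheta_N=\sigma\circ\tilde\vartheta$ with $\tilde\vartheta$ smooth and $\sigma'$ uniformly close to $1$. Then $P_N=\tilde U^*P_\sigma\tilde U$, where $\tilde U$ stays bounded and $P_\sigma\to I$ by (4). So $P_N-I$ is a norm limit of compact operators. $\square$

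The distortion therefore measures how strongly negative harmonics of the phase leak into positive harmonics of time.

## 4 Exact Variable-Frequency Circle Criterion

### 4.1 The margin

For $r\in\mathbb R$, define a real-linear map on complex vectors by

$$S_r(a+jb)=e^{r/2}a+je^{-r/2}b .$$

The form $w^*\Pi w+\tau(S_rw)^*\Sigma(S_rw)$, written in the real variables $(a,b)$, has the matrix

$$
\mathcal M(r,\tau)=\begin{bmatrix}\Pi_R+\tau e^{r}\Sigma_R&-(\Pi_I+\tau\Sigma_I)\\ \Pi_I+\tau\Sigma_I&\Pi_R+\tau e^{-r}\Sigma_R\end{bmatrix}. \tag{9}
$$

**Definition 3.** The *margin* of the two balls is

$$\varrho=\sup\{r\ge0:\ \mathcal M(r,\tau)\preceq0\text{ for some }\tau>0\}.$$

By (3), $\varrho>0$. For fixed $r$, the test is an LMI of size $2(p+m)$ in one scalar unknown. Since $\Pi$ and $\Sigma$ are indefinite, Property 1 gives

$$r>\varrho\ \Longrightarrow\ w^*\Pi w>0\ \text{ and }\ (S_rw)^*\Sigma(S_rw)>0\ \text{ for some }w. \tag{10}$$

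For a real vector signal $w\in\mathcal H^{p+m}$, set

$$\mathcal Q_\Pi(w)=\frac1\pi\int_0^\infty\nu\,\hat w^*\Pi\hat w\,d\nu=\langle w,(\Pi_R+\Pi_I\mathcal J)w\rangle,$$

and define $\mathcal Q_\Sigma$ in the same way. The next result lifts the finite inequality (9) to signals.

**Proposition 1.** Suppose that $\mathcal M(r,\tau)\preceq0$ with $r,\tau>0$. Then $\mathcal M(r',\tau)\prec0$ for $|r'|<r$. Moreover, for each $\bar\delta\in[0,r)$ there is $\varepsilon>0$ such that

$$\mathcal Q_\Pi(w)+\tau\mathcal Q_\Sigma(Uw)\le-\varepsilon[w]^2 \tag{11}$$

for all $w$ and all profiles with $\delta(\theta)\le\bar\delta$.

*Proof.* By the sign conditions in Definition 1, $\Pi_R$ and $\Sigma_R$ are nonsingular, with $m$ and $p$ positive eigenvalues respectively. The matrices $\Pi_R+\tau e^{\pm r}\Sigma_R$ are negative semidefinite and have no common null vector. Their strict convex combination $\Pi_R+\tau\Sigma_R$ is therefore negative definite.

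After a real congruence, we may thus assume that $\Pi_R=\operatorname{diag}(\pi_i)$ and $\tau\Sigma_R=\operatorname{diag}(\sigma_i)$, with $\pi_i+\sigma_i<0$. There are $p+m$ positive entries in total, and at most one for each index. Hence $\pi_i\sigma_i<0$ for every $i$.

For complex $\zeta$, set

$$\Lambda(\zeta)=-\operatorname{diag}(\pi_i+\sigma_ie^{\zeta}),\qquad Y=\Pi_I+\tau\Sigma_I=-Y^\top .$$

Each entry $\Lambda_i$ is nonnegative at $\pm r$ and positive on $(-r,r)$. Since $\pi_i\sigma_i<0$,

$$|\Lambda_i(\zeta)|\ge\Lambda_i(\operatorname{Re}\zeta)\quad\text{for }|\operatorname{Re}\zeta|\le r, \tag{12}$$

with strict inequality at $\zeta=\pm j\pi$. Consequently

$$F(\zeta)=\Lambda(\zeta)^{-1/2}\,Y\,\Lambda(-\zeta)^{-1/2}$$

is holomorphic on the strip $|\operatorname{Re}\zeta|<r$, with square roots taken positive on the real axis.

Replace $\Lambda$ by $\Lambda+\eta I$, with $\eta>0$ small enough to preserve the signs of the $\pi_i$. The resulting function $F_\eta$ is bounded and continuous on the closed strip. A Schur complement in (9) gives $\|F_\eta(r)\|\le1$, and transposition gives $\|F_\eta(-r)\|\le1$. By (12), this bound holds on both boundary lines. The three-lines theorem extends it to the strip. Letting $\eta\to0$ yields $\|F\|\le1$.

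Strictness in (12) gives $\|F(j\pi)\|<1$. The strong maximum principle for the subharmonic function $\|F\|$ then gives $\|F\|<1$ throughout the open strip. At a real point $r'$, this says that $\mathcal M(r',\tau)\prec0$.

Now let $L=\ln P$. By (6), $\mathcal JL=-L\mathcal J$, and the left side of (11) is the quadratic form of

$$-\Lambda(L)+Y\mathcal J=-\Lambda(L)^{1/2}\big(I-F(L)\mathcal J\big)\Lambda(L)^{1/2}.$$

The spectral theorem gives $\|F(L)\|\le\max_{|r'|\le\bar\delta}\|F(r')\|<1$, together with a uniform positive lower bound for $\Lambda(L)$. This proves (11). $\square$

### 4.2 Exact stability condition

The converse part of the main theorem uses a standard operator version of Hurwitz's theorem.

**Property 4.** Let holomorphic operator-valued functions $T_i$ converge in norm to $T$, uniformly near $\zeta_0$. Suppose that $T$ is invertible in a punctured neighborhood of $\zeta_0$, but not at $\zeta_0$. Then, for large $i$, $T_i$ is noninvertible at some point $\zeta_i$, with $\zeta_i\to\zeta_0$.

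*Proof.* Otherwise, along a subsequence, $T_i^{-1}$ is holomorphic on a fixed small closed disc about $\zeta_0$ and uniformly bounded on its boundary. The maximum principle bounds $T_i(\zeta_0)^{-1}$ uniformly. This makes $T(\zeta_0)$ invertible, a contradiction. $\square$

**Theorem 1.** Let the balls of Definition 1 satisfy (3).

1. If $\delta(\theta)<\varrho$, every admissible loop is uniformly exponentially stable. For a given loop and frequency interval, the constants are uniform over all profiles with $\delta(\theta)\le\bar\delta<\varrho$.
2. If $\omega$ is periodic and $\delta(\theta)>\varrho$, some admissible loop with $D=0$ and $D_c=0$ has an exponentially growing solution.

*Proof of part 1.* The zero-state controller map is $\mathcal K=U^{-1}KU$. Fix $t_0$. Let $X$ be the Banach space of $\mathbb R^p$-valued signals that vanish before $t_0$, with norm $\|y\|+[y]$. The operator $G\mathcal K$ is bounded on $X$.

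For $y\in X$ and $\mu\in[0,1]$, put $v=\mathcal Ky$, $w=(y,v)$ and $f=y-\mu Gv$. Admissibility and convexity of $\mathcal B_G$ give

$$\mathcal Q_\Sigma(Uw)\ge0,\qquad \mathcal Q_\Pi\big(w-(f,0)\big)\ge0 .$$

Inequality (11) then yields $\varepsilon[w]^2\le c[f]([w]+[f])$, so that $[w]\le c[f]$.

Next, write

$$\big(I-\mu G(0)K(0)\big)y=f+\mu\big(G-G(0)\big)v+\mu G(0)\big(\mathcal K-K(0)\big)y .$$

We have $\|G(j\nu)-G(0)\|^2\le c|\nu|$, and likewise for $K$. The right side therefore has $L^2$ norm at most $\|f\|+c[w]$. The matrix on the left is uniformly invertible by (3). Hence

$$\|y\|_X\le c\,\|(I-\mu G\mathcal K)y\|_X\qquad\text{for all }\mu\in[0,1].$$

By the method of continuity, $I-G\mathcal K$ is invertible on $X$, with a bound independent of $t_0$.

An initial state $\xi(t_0)$ acts as a forcing term in $y=G\mathcal Ky+f$, with $\|f\|\le c|\xi(t_0)|$. This $f$ need not belong to $X$. However, $G\mathcal K-DD_c$ maps $L^2$ causally and boundedly into the Sobolev space $H^1$. With $y_1=(I-DD_c)^{-1}f$, the unique solution is therefore

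$$y=y_1+(I-G\mathcal K)^{-1}(G\mathcal K-DD_c)y_1 .$$

It follows that $\|y\|+\|v\|\le c|\xi(t_0)|$. Since $A$ and $A_c$ are Hurwitz,

$$\sup_{t\ge t_0}|\xi(t)|^2+\int_{t_0}^\infty|\xi|^2dt\le c|\xi(t_0)|^2 .$$

We conclude by Datko's argument [16]. Applying the supremum bound from each intermediate time gives

$$(t-t_0)|\xi(t)|^2\le c\int_{t_0}^t|\xi|^2\le c^2|\xi(t_0)|^2 .$$

Thus $|\xi|$ is halved within a fixed time. $\square$

*Proof of part 2.* By Property 3, choose $N$ with $r:=\delta_N>\varrho$. Rescaling time and phase preserves admissibility, so we may take $\theta=\vartheta_N$. We work on $\mathbb T$ and omit the index $N$.

*Step 1: a self-sustained signal.* Since $P-I$ is compact, there is $\psi\ne0$ with $P\psi=e^r\psi$. Put $\tilde\psi=e^{-r/2}U\psi$. By (6),

$$U\psi=e^{r/2}\tilde\psi,\qquad U\mathcal J\psi=e^{-r/2}\mathcal J\tilde\psi. \tag{13}$$

Represent a complex vector $a+jb$ by $a\psi+b\mathcal J\psi$ in time, and by $a\tilde\psi+b\mathcal J\tilde\psi$ in phase. Then (13) says that $U$ acts as $S_r$. A complex matrix $Z$ acts as $\mathsf Z=Z_R+Z_I\mathcal J$, which multiplies positive harmonics by $Z$ and negative harmonics by $\bar Z$.

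By (10) and (2), there are interior points $Z_1\in\mathcal B_G$, $Z_2\in\mathcal B_K$ and nonzero vectors $y,v$ with $y=Z_1v$ and $S_rv=Z_2S_ry$. Hence $1$ is an eigenvalue of

$$\mathsf A=\mathsf Z_1U^{-1}\mathsf Z_2U=\mathsf B+\mathsf E,\qquad \mathsf B=\mathsf Z_1\mathsf Z_2 .$$

The operator $\mathsf E$ is compact, because $U^{-1}\mathcal JU-\mathcal J=(P^{-1}-I)\mathcal J$. From now on, all spaces are complexified.

*Step 2: a resonator with a thin Nyquist plot.* Choose $\varepsilon>0$ so that $uZ_1$ and $uZ_2$ are interior points of the balls whenever $u\in\mathbb C$ is within distance $2\varepsilon$ of $[0,1]$. We construct a stable, strictly proper, real rational function $\chi$ with $\chi(1)=1$, whose values on the imaginary axis are within $2\varepsilon$ of $[0,1]$.

Let $h$ map the unit disc conformally onto the open $\varepsilon$-neighborhood of $[0,1]$, with $h(0)=1$ and $h'(0)>0$. It has real coefficients and vanishes at some $-u_0\in(-1,0)$. Take a Taylor polynomial of $h(u_0u)$ of high degree, and adjust its linear coefficient slightly so that it vanishes at $u=-1$. The substitution $u=(1-\zeta)/(1+\zeta)$ gives $\chi(\zeta)$. By the open mapping theorem, $\mathcal V=\{\chi(\zeta)^2:\operatorname{Re}\zeta>0\}$ is an open neighborhood of $1$.

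*Step 3: finitely many harmonics.* Let $Q_n$ be the projection on the harmonics $0<|k|\le n$. It commutes with $\mathsf B$. The spectrum of $\mathsf B$ is finite and, by (3), does not contain $1$. For $\mu$ near $1$,

$$I-\mu Q_n\mathsf A=(I-\mu Q_n\mathsf B)\big(I-\mu Q_n(I-\mu\mathsf B)^{-1}\mathsf E\big).$$

The first factor is invertible. Since $\mathsf E$ is compact, the second converges in norm to $I-\mu(I-\mu\mathsf B)^{-1}\mathsf E$, uniformly near $\mu=1$. This limit is holomorphic outside a finite set, invertible at $\mu=0$, and singular at $\mu=1$. By the analytic Fredholm theorem, the singular point is isolated.

Property 4 shows that, for large $n$, $Q_n\mathsf A$ has an eigenvalue whose reciprocal lies in $\mathcal V$. Fix such an $n$. The nonzero eigenvalues are those of a finite matrix on the range of $Q_n$. Therefore, for large $n'$, the operator

$$\mathsf A'=\mathsf Z_1Q_nU^{-1}\mathsf Z_2Q_{n'}U$$

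also has an eigenvalue of the form $\chi(\zeta_0)^{-2}$, with $\operatorname{Re}\zeta_0>0$. The projections annihilate constants and $U$ preserves them, so the same is true of $\mathsf A'$ on $L^2(\mathbb T)$.

*Step 4: the unstable loop.* For $\eta>0$, set

$$G_\eta(s)=\sum_{k=1}^n\Big(\chi\big(\tfrac{s-jk}\eta\big)Z_1+\chi\big(\tfrac{s+jk}\eta\big)\bar Z_1\Big).$$

Define $K_\eta$ in the same way from $n'$ and $Z_2$. Both functions are real rational, stable and strictly proper. At $s=j\nu$ with $\nu\ge0$, every term is uniformly $O(\eta)$, except at most one term of the first kind. By Step 2, the loop is admissible for small $\eta$.

We seek a solution $y(t)=e^{st}f(t)$ with $f\in L^2(\mathbb T)$ and $\operatorname{Re}s>0$. Let $G_\eta^s$ and $K_\eta^s$ be the multipliers $k\mapsto G_\eta(s+jk)$ and $k\mapsto K_\eta(s+jk)$. Put $\beta(\phi)=\phi-\theta^{-1}(\phi)$, which is periodic. The loop equation becomes

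$$f=G_\eta^s\,U^{-1}e^{s\beta}K_\eta^s\,e^{-s\beta}Uf. \tag{14}$$

Set $s=\eta\zeta$. The operator in (14) is compact and holomorphic in $\zeta$. As $\eta\to0$, it converges in norm to $\chi(\zeta)^2\mathsf A'$, uniformly near $\zeta_0$. Since $\mathsf A'$ has finite rank and $\chi$ is nonconstant, Property 4 applies. For small $\eta$, equation (14) thus has a nonzero solution with $\operatorname{Re}s>0$.

The convolution integrals from $-\infty$ define the corresponding states of (1). The real or imaginary part of this solution grows exponentially. $\square$

**Corollary 1.** Let $\delta^*(\kappa)$ be the supremum of $\delta(\theta)$ over all profiles in $[\omega_{\min},\omega_{\max}]$. If $\varrho>\delta^*(\kappa)$, every admissible loop is exponentially stable, uniformly over these profiles. If $\varrho<\delta^*(\kappa)$, some admissible loop is unstable for some periodic profile in this interval.

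*Proof.* The integral in (7) involves $\theta$ only on a compact interval, from which $\omega$ can be extended continuously and periodically with the same bounds. So $\delta^*(\kappa)$ is also the supremum over periodic profiles. Apply Theorem 1. $\square$

### 4.3 Graphical form for scalar loops

For points $Z,Z'$ on the same side of the real axis, the hyperbolic distance is defined by

$$\cosh d_{\rm h}(Z,Z')=1+\frac{|Z-Z'|^2}{2\operatorname{Im}Z\,\operatorname{Im}Z'} .$$

For all other pairs, set $d_{\rm h}=\infty$ if $Z\ne Z'$, and $d_{\rm h}=0$ if $Z=Z'$.

**Theorem 2.** If $p=m=1$ and (3) holds, then

$$\varrho=\inf\{d_{\rm h}(Z,Z'):\ Z\in\mathcal B_G,\ Z'\in\mathcal B_K^{-1}\}.$$

*Proof.* The real-linear map $v\mapsto S_r(Zv)-Z'S_rv$ has determinant

$$|Z-Z'|^2-2\operatorname{Im}Z\,\operatorname{Im}Z'\,(\cosh r-1). \tag{15}$$

For $Z\neq Z'$ and $r\ge0$, it is singular exactly when $d_{\rm h}(Z,Z')=r$.

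If some pair is at distance $r$, a null vector gives $w=(Zv,v)\ne0$ with $w^*\Pi w\ge0$ and $(S_rw)^*\Sigma(S_rw)\ge0$. Proposition 1 excludes this for $r<\varrho$. For each $r>\varrho$, statements (10) and (2) produce a pair $(Z_1,1/Z_2)$ at distance $r$. $\square$

At constant frequency, the two regions only have to be disjoint. Under a periodic variable frequency, they must be a hyperbolic distance $\delta(\theta)$ apart. For centered discs of radii $\gamma_G$ and $\gamma_K$, the condition reads $\gamma_G\gamma_K<e^{-\delta(\theta)}$.

## 5 Evaluation of the Distortion

### 5.1 Sinusoidal speed ripple

The steady-state speed reference computed in [1] is a constant plus a sinusoid in the rotor angle. For such profiles, the threshold is explicit at every amplitude. The proof uses the ellipse construction from Teichmüller's displacement theorem [12].

**Theorem 3.** Let $\dot\theta=\omega_0\big(1+a\cos(n\theta-\varphi)\big)$, with $\omega_0,n>0$ and $0<a<1$. Write $a=2b/(1+b^2)$ with $0<b<1$. Then

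$$\delta(\theta)=2\ln\coth\frac\mu2,\qquad \mu=\frac\pi2\,\frac{\mathbf K(\sqrt{1-b^2})}{\mathbf K(b)}, \tag{16}$$

where $\mathbf K(b)=\int_0^{\pi/2}(1-b^2\sin^2u)^{-1/2}du$.

*Proof.* After affine changes of time and phase, we have $e^{j\theta(t)}=M(e^{jt})$, where $M(u)=(u-b)/(1-bu)$. Indeed, this phase satisfies $\dot\theta=(1+b^2+2b\cos\theta)/(1-b^2)$.

The unit disc slit along $[0,b]$ is the Grötzsch ring. It is mapped conformally onto the annulus $1<|W|<e^\mu$, with $\mu$ as in (16) [17]. Choose the map $W$ symmetric about the real axis, with $W(0)=-1$ and $W(b)=1$. The two sides of the slit go to conjugate points of the unit circle. Hence $E=W+1/W$ extends to a conformal map of the whole disc onto the interior of an ellipse, with $E(0)=-2$ and $E(b)=2$.

The square-root transforms

$$F_1(u)=\sqrt{E(u^2)+2},\qquad F_2(u)=\sqrt{E(M^{-1}(u^2))-2}$$

are odd conformal maps of the disc. Write $W(e^{jt})^{1/2}=e^{\mu/2+j\beta(t)}$. With suitable signs,

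$$
\begin{aligned}
F_1(e^{jt/2})&=2\cosh\tfrac\mu2\cos\beta+2j\sinh\tfrac\mu2\sin\beta,\\
F_2(e^{j\theta(t)/2})&=2\sinh\tfrac\mu2\cos\beta+2j\cosh\tfrac\mu2\sin\beta .
\end{aligned}
$$

The images of $F_1$ and $F_2$ are thus ellipses of equal area. With $r=2\ln\coth(\mu/2)$, the second boundary function is the image of the first under $S_{-r}$.

The map $F_2^{-1}\circ S_{-r}\circ F_1$ fixes $0$ and has constant quasiconformal dilatation $e^r$. Through $\zeta\mapsto e^{j\zeta/2}$, it lifts to an extension of $\theta$ to the upper half-plane. Composition with this extension multiplies Dirichlet energies by at most $e^r$. Therefore $\delta(\theta)\le r$.

Conversely, let $f(\phi)=\operatorname{Im}F_2(e^{j\phi/2})$. Then $f(\theta(t))=e^{r/2}\operatorname{Im}F_1(e^{jt/2})$. The squared periodic norms of $\operatorname{Im}F_1$ and $\operatorname{Im}F_2$ are the areas of the two ellipses, so they are equal. Hence $\delta_2\ge r$, and Property 3 gives $\delta(\theta)\ge r$. $\square$

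### 5.2 Arbitrary variation in an interval

**Theorem 4.** For every $\kappa>1$,

$$2\operatorname{arsinh}\frac{\ln\kappa}{2\pi}\ \le\ \delta^*(\kappa)\ \le\ \min\Big\{\frac{2\ln\kappa}{\pi+2},\ \ 2\ln\frac{2(4+\ln\kappa)}\pi\Big\}. \tag{17}$$

In particular, $\delta^*(\kappa)=2\ln\ln\kappa+O(1)$ as $\kappa\to\infty$.

The proof is given in the Appendix.

### 5.3 Comparison with the two-vertex harmonic LMI

The coefficients of (1) do not depend on the phase. Evaluate the vertex inequalities of [1] on sequences that have only a zero-order phasor. With $X_0$ the mean of the periodic Lyapunov matrix, this gives

$$X_0\mathcal A(\omega)+\mathcal A(\omega)^\top X_0\prec0 \tag{18}$$

at both vertices, and hence on the whole interval. The next result expresses a classical obstruction to common quadratic Lyapunov functions [18] as a hyperbolic distance.

**Proposition 2.** Let $p=m=1$ and $\bar\omega=\sqrt{\omega_{\min}\omega_{\max}}$. If (18) holds for a symmetric $X_0$, then

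$$d_{\rm h}\big(G(j\bar\omega\lambda),1/K(j\lambda)\big)>\tfrac12\ln\kappa$$

for every $\lambda>0$ with $K(j\lambda)\ne0$.

*Proof.* Suppose that the distance is $r\le\frac12\ln\kappa$. Then $\bar\omega e^{\pm r}$ lie in the interval. By (15), there is $v\ne0$ such that $y=G(j\bar\omega\lambda)v$ and $S_rv=K(j\lambda)S_ry$. Set

$$x=(j\bar\omega\lambda I-A)^{-1}Bv,\qquad z=S_{-r}(j\lambda I-A_c)^{-1}B_cS_ry .$$

Real matrices commute with $S_r$, so the output equations of (1) hold. By well-posedness, $(x,z)=\xi_1+j\xi_2$ is nonzero. We also have $Ax+Bv=j\bar\omega\lambda x$ and $A_cz+B_cy=\lambda S_{-r}(jS_rz)$. Taking real and imaginary parts gives

$$\mathcal A(\bar\omega e^{r})\xi_1=-\bar\omega\lambda\,\xi_2,\qquad \mathcal A(\bar\omega e^{-r})\xi_2=\bar\omega\lambda\,\xi_1 .$$

The two corresponding values of the quadratic form in (18) add up to zero, a contradiction. $\square$

For example, take $G(s)=\gamma(\bar\omega-s)/(\bar\omega+s)$ and $K(s)=(s-1)/(s+1)$, with $0<\gamma<1$. At $\lambda=1$, the distance is $\ln(1/\gamma)$. The vertex LMI therefore fails as soon as $\kappa\ge\gamma^{-2}$.

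In contrast, Corollary 1 and Theorem 4 certify every loop (1) with $\|G\|_\infty\|K\|_\infty\le\gamma$, of any order, whenever

$$\kappa<\max\Big\{\gamma^{-(\pi+2)/2},\ \exp\Big(\frac{\pi}{2\sqrt\gamma}-4\Big)\Big\}.$$

This range is larger for every $\gamma$, and exponentially larger as $\gamma\to0$. Table 1 compares the margins. The ratio $\kappa=20$ is the one used in [1].

**Table 1.** Required hyperbolic margin.

| $\kappa$ | Sinusoidal ripple, exact (16) | Arbitrary variation, bounds (17) | Vertex LMI, at least |
|---|---|---|---|
| 2 | 0.173 | 0.220 to 0.270 | 0.346 |
| 20 | 0.725 | 0.920 to 1.166 | 1.497 |
| 1000 | 1.511 | 1.899 to 2.688 | 3.453 |

**Remark 1.** The criterion is unchanged when $\omega$ is multiplied by a constant, so it certifies all intervals of ratio $\kappa$ at once. The LMI of [1] uses the location of the interval and the full model. It can therefore succeed on an individual loop whose Nyquist plots cannot be enclosed in separated discs.

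## 6 Application to Banks of Resonant Controllers

Consider a stable scalar plant $y_0=G_0\big(d(\theta)-u\big)$ with a phase-periodic input disturbance $d$. The control $u$ is produced from $y_0$ by a minimal phase-domain realization of

$$R(s)=\sum_{h\in\mathcal S}\frac{k_hs}{s^2+h^2},\qquad k_h>0,$$

where $\mathcal S$ is a finite set of nonnegative integers. These are the frequency-scaled oscillators of [1].

Assume that $G_0(j\nu)$, $\nu\ge0$, lies in a closed disc $\mathcal D\subset\{\operatorname{Re}Z>0\}$ whose interior meets the real axis. In particular, $G_0$ is biproper. Let $\alpha=\max_{Z\in\mathcal D}|\arg Z|$.

**Corollary 2.** Suppose that

$$\alpha<2\arctan e^{-\delta(\theta)}. \tag{19}$$

Then, for any $\mathcal S$ and any gains $k_h$, the loop is exponentially stable. Moreover, $y_0\to0$ exponentially for every trigonometric polynomial $d$ with harmonics in $\mathcal S$. If $\omega$ is periodic and (19) is strictly reversed, some such plant is destabilized by some positive real phase-domain controller.

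*Proof.* The signal $d(\theta)$ is a free response of the controller. Subtracting this response from its state gives the unforced loop $y_0=-G_0\tilde u$, $\tilde u=U^{-1}RUy_0$, where $\tilde u=u-d(\theta)$.

Choose a real $g\in\operatorname{int}\mathcal D$, and set $y=y_0+g\tilde u$ and $v=y_0-g\tilde u$. The loop takes the form (1), with

$$G=\frac{G_0-g}{G_0+g},\qquad K=\frac{1-gR}{1+gR}.$$

Both realizations are Hurwitz, since $G_0+g$ and $1+gR$ have no zeros in the closed right half-plane.

Take the unit disc for $\mathcal B_K$, and take for $\mathcal B_G$ the image of $\mathcal D$ under $Z\mapsto(Z-g)/(Z+g)$. This map preserves $d_{\rm h}$ and sends the left half-plane onto the exterior of the unit disc. By Theorem 2, $\varrho$ is the distance from $\mathcal D$ to the imaginary axis, which is $\ln\cot(\alpha/2)$. The first claims follow from part 1 of Theorem 1.

For the converse, take the loop given by part 2 and invert the transformation. The constructed functions satisfy $\|G\|_\infty<1$ and $\|K\|_\infty<1$. Hence the resulting plant is stable and the resulting controller is positive real. $\square$

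At constant frequency, (19) is the familiar $\pm90^\circ$ phase condition. For $\kappa=20$, the limit becomes $\pm51.7^\circ$ under sinusoidal ripple. Under arbitrary variation, it lies between $\pm34.6^\circ$ and $\pm43.5^\circ$.

## Conclusion

For a time-invariant plant and a phase-invariant controller described by separated matrix balls, robust stability is decided by comparing the distortion of the phase function with the margin of the balls. The comparison is sufficient for every profile. Apart from the case of equality, it is also necessary for every periodic profile and for every frequency interval. For scalar loops, it is a circle criterion in the hyperbolic metric. The exact value of $\delta^*(\kappa)$ within the bounds (17), and the extension to general phase-periodic plants, are not settled here.

## 7 Appendix

This appendix proves Theorem 4. Put $\ell=\ln\kappa$. For fixed test functions, the integral in (7) is continuous under uniform convergence of $\theta$. Mollification preserves bounds on $\dot\theta$. We may therefore use a piecewise linear phase for the lower bound and smooth phases for the upper bounds.

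### 7.1 Lower bound

Let $\theta(t)=t$ for $t\le0$ and $\theta(t)=\kappa t$ for $t\ge0$. Fix $a>0$ and a real $\chi\in C_c^\infty$ with $\|\chi'\|=1$. In the coordinates $e^{u+j\beta}$, $0\le\beta\le\pi$, of the upper half-plane, consider the two functions

$$\chi\big(\varepsilon(u\pm a(1-\beta/\pi))\big).$$

Each has Dirichlet energy $\varepsilon(\pi+a^2/\pi)$. Let $f$ and $g$ be their boundary values, for the signs $+$ and $-$ respectively. Then $[f][g]\le\varepsilon(\pi+a^2/\pi)$.

On the negative half-line $f=g$, so that part contributes zero to (7). The positive half-line contributes

$$\int\chi\big(u+\varepsilon(\ell+2a)\big)\chi'(u)\,du=\varepsilon(\ell+2a)+o(\varepsilon).$$

Hence $e^{\delta^*/2}\ge\pi(\ell+2a)/(\pi^2+a^2)$. Let $\Gamma=\exp\operatorname{arsinh}(\ell/2\pi)$, so that $\ell=\pi(\Gamma-1/\Gamma)$. For $a=\pi/\Gamma$, the right side equals $\Gamma$. $\square$

### 7.2 First upper bound

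We deform the identity into $\theta$ and average over directions, in the spirit of the Beurling–Ahlfors extension [13]. Normalize the phase so that $\theta(0)=0$ and $|\ln\dot\theta|\le\ell/2$. For $u\in[0,1]$ and a nonzero real $f\in C_c^\infty$, set

$$\theta_u(t)=\int_0^t\dot\theta(t')^{u}\,dt',\qquad f_u=f\circ\theta_u^{-1}.$$

Then $\partial_uf_u=-Vf_u'$, where $V=(\partial_u\theta_u)\circ\theta_u^{-1}$. Its derivative $\sigma=V'=(\ln\dot\theta)\circ\theta_u^{-1}$ satisfies $|\sigma|\le\ell/2$.

On the upper half-plane, let

$$F(\zeta)=\frac j\pi\int\frac{f_u(t)}{\zeta-t}\,dt,\qquad q=(F')^2 .$$

The real part of $F$ is the harmonic extension of $f_u$, so $\iint|q|=[f_u]^2$. On the real line, $F'=f_u'+j|\partial|f_u$, where $|\partial|$ is the multiplier $|\nu|$. Also $q=O(|\zeta|^{-4})$. Let $\Psi$ be the primitive of $q$ that vanishes at infinity. Then

$$\frac d{du}[f_u]^2=-2\int Vf_u'\,|\partial|f_u=-\operatorname{Im}\int Vq=\operatorname{Im}\int\sigma\Psi. \tag{20}$$

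For $|\beta|<\pi/2$, put $n_\beta=j-\tan(\beta/2)$. Integration along rays gives $\Psi(t)=-n_\beta\int_0^\infty q(t+n_\beta s)\,ds$, and therefore

$$\frac1{n_\beta}\int\sigma\Psi=-\iint_{s>0}\sigma\big(t+s\tan\tfrac\beta2\big)\,q(t+js)\,dt\,ds .$$

Multiply by $je^{j\beta}$ and integrate over $|\beta|<\pi/2$. On the left, $je^{j\beta}/n_\beta=(1+e^{j\beta})/2$ has integral $(\pi+2)/2$. On the right, use that every bounded real function $h$ satisfies

$$\Big|\int_{-\pi/2}^{\pi/2}e^{j\beta}h(\beta)\,d\beta\Big|\le\|h\|_\infty\sup_{\beta_0}\int_{-\pi/2}^{\pi/2}|\cos(\beta-\beta_0)|\,d\beta=2\|h\|_\infty .$$

We obtain $|\int\sigma\Psi|\le\frac{2\ell}{\pi+2}[f_u]^2$. Integrating (20) over $u\in[0,1]$ gives $\delta(\theta)\le2\ell/(\pi+2)$. $\square$

### 7.3 Second upper bound

The argument counts interacting scales, as in Vishik's logarithmic composition estimate [14]. Normalize the phase so that $1\le\dot\theta\le\kappa$, and let $f\in C_c^\infty$. Define

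$$\Delta_af(t)=f(t+\tfrac a2)-f(t-\tfrac a2),\qquad \Phi_bf(t)=\frac1b\int_{t-b/2}^{t+b/2}f,\qquad m_f(a)=\frac{\|\Delta_af\|}{\sqrt a}.$$

Since $\int_0^\infty4\sin^2(u/2)\,u^{-2}du=\pi$, Fourier transformation gives

$$\int_0^\infty m_f(a)^2\frac{da}a=\pi[f]^2,\qquad f=-\frac1\pi\int_0^\infty\Phi_b\Delta_b\mathcal Jf\,\frac{db}b . \tag{21}$$

The last integral converges in $L^2$ as an improper integral.

Consider the operator $T=\Delta_aU^{-1}\Phi_b$. For bounded $g$, the function $\Phi_bg$ is bounded by $\|g\|_\infty$ and has Lipschitz constant at most $2\|g\|_\infty/b$. Hence

$$\|T\|_{L^\infty\to L^\infty}\le2\min(1,\kappa a/b).$$

For integrable $g$, the total variation of $\Phi_bg$ is at most $2\|g\|_1/b$. Composition with $\theta$ preserves total variation and does not increase the $L^1$ norm. Since $\|\Delta_ah\|_1\le a\operatorname{Var}(h)$,

$$\|T\|_{L^1\to L^1}\le2\min(1,a/b).$$

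By the Riesz–Thorin theorem, the $L^2$ norm of $T$ is at most the geometric mean of these two bounds. Applying $\Delta_aU^{-1}$ to the second identity in (21) gives

$$m_{f\circ\theta}(a)\le\frac2\pi\int_0^\infty k(a/b)\,m_f(b)\frac{db}b,\qquad k(u)=\sqrt{\min(1,\kappa u)\min(1,1/u)} .$$

We have $\int_0^\infty k(u)\,du/u=4+\ell$. Young's inequality for the measure $da/a$ yields $[f\circ\theta]\le\frac2\pi(4+\ell)[f]$. This is the second upper bound in (17). $\square$

## References

[1] M. Grosso, P. Riedinger, J. Daafouz, S. Pierfederici, H. Janati-Idrissi, B. Lapôtre. Harmonic modeling and control under variable-frequency. arXiv:2603.03929, 2026.

[2] S. R. Sanders, J. M. Noworolski, X. Z. Liu, G. C. Verghese. Generalized averaging method for power conversion circuits. *IEEE Trans. Power Electron.*, 6, 1991.

[3] G. Zames. On the input-output stability of time-varying nonlinear feedback systems, Parts I and II. *IEEE Trans. Automat. Control*, 11, 1966.

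[4] T. Iwasaki, S. Hara. Well-posedness of feedback systems: insights into exact robustness analysis and approximate computations. *IEEE Trans. Automat. Control*, 43, 1998.

[5] A. Megretski, A. Rantzer. System analysis via integral quadratic constraints. *IEEE Trans. Automat. Control*, 42, 1997.

[6] G. A. Ramos, J. M. Olm, R. Costa-Castelló. A survey of repetitive control in varying frequency conditions. *Ingeniería e Investigación*, 31, 2011.

[7] T. Chaffey, F. Forni, R. Sepulchre. Graphical nonlinear system analysis. *IEEE Trans. Automat. Control*, 68, 2023.

[8] R. Pates. The scaled relative graph of a linear operator. arXiv preprint, 2021.

[9] D. Angeli. Systems with counterclockwise input-output dynamics. *IEEE Trans. Automat. Control*, 51, 2006.

[10] L. Qiu, B. Bernhardsson, A. Rantzer, E. J. Davison, P. M. Young, J. C. Doyle. A formula for computation of the real stability radius. *Automatica*, 31, 1995.

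[11] S. Nag, D. Sullivan. Teichmüller theory and the universal period mapping via quantum calculus and the $H^{1/2}$ space on the circle. *Osaka J. Math.*, 32, 1995.

[12] O. Teichmüller. Ein Verschiebungssatz der quasikonformen Abbildung. *Deutsche Math.*, 7, 1944.

[13] A. Beurling, L. Ahlfors. The boundary correspondence under quasiconformal mappings. *Acta Math.*, 96, 1956.

[14] M. Vishik. Hydrodynamics in Besov spaces. *Arch. Ration. Mech. Anal.*, 145, 1998.

[15] Y. Yuan. On a subproblem of trust region algorithms for constrained optimization. *Math. Programming*, 47, 1990.

[16] R. Datko. Uniform asymptotic stability of evolutionary processes in a Banach space. *SIAM J. Math. Anal.*, 3, 1972.

[17] O. Lehto, K. I. Virtanen. *Quasiconformal Mappings in the Plane*. Springer, 1973.

[18] R. N. Shorten, K. S. Narendra. On common quadratic Lyapunov functions for pairs of stable LTI systems whose system matrices are in companion form. *IEEE Trans. Automat. Control*, 48, 2003.
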